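# Sharp Bounds between Pooled AP-Loss and Weighted Mean AP

Claude

*Autonomous unpublished manuscript*

**Abstract**—The AP-loss of Chen et al. trains a detector on one ranking that pools all classes, whereas benchmarks average the Average Precision (AP) of separate classes. This paper determines what the first quantity guarantees about the second on the same labelled boxes. Let $A$ be the pooled interpolated AP, and let $M$ be the mean of the per-class interpolated APs weighted by their numbers of positives. For balanced classes, $M$ is the usual mAP. We find the closure of the attainable pairs $(M,A)$ in closed form. In particular, $A-M\le e^{-\pi/2}\approx0.208$ and $1-M\le\sqrt{1-A}$, and $K$ balanced classes come within $1/K$ of the boundary. Without interpolation, we find the optimal linear bounds and show that the worst ratio is $4$. We then show that the square root is incurred in training. For linear models with pairwise feature differences of norm at most one and margin $\gamma$, the Heaviside error-driven update, started at zero with a constant learning rate, takes $\Theta(1/(\gamma\varepsilon)^2)$ steps in the worst case to bring $1-M$ below a small $\varepsilon$. It takes $\Theta(P^2/\gamma^2)$ steps to converge with $P$ positives.

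## 1 Introduction

Ranking losses are an established way to train object detectors under foreground-background imbalance. In the framework of Chen et al. [1], each anchor is copied once per class, the scores of all copies are sorted together, and the loss is one minus the AP of this pooled list. Pooling puts all classes on one score scale. Benchmarks, however, rank each class separately and report the mean AP (mAP). The two measures are described in [1] as slightly different, and all guarantees proved there concern the pooled one.

A small example shows why the difference matters. Take ten classes with one positive each. Rank nine of the positives first, then a negative of the tenth class, then its positive. The pooled loss is $1/110$, but the mAP loss is $1/20$. The last positive has borrowed precision from the other classes. It therefore receives a weak update, although its own class has lost half of its AP. We ask how large this effect can be, and how much it slows training.

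### 1.1 Existing treatment of the gap

Earlier work bears on these questions in three ways.

1. Pooled AP has been proposed as a detection metric [5] and as an objective for representation learning [6]. The latter work computes the best interleaving of given per-query rankings. To our knowledge, no sharp bound on pooled AP in terms of the mean was known.
2. For a single list, AP is constrained by the fraction of positives [7] and by the pairwise ranking error [8]. These results do not compare a list with its sublists.
3. The convergence proof of [1] bounds the number of updates by $|B|^4/\gamma^2$, where $|B|$ is the number of boxes in a training sample and $\gamma$ is the normalized margin. It gives no lower bound.

### 1.2 Contributions of this work

We assign to each positive a local precision, read from the convex hull of its own class. A Lagrangian bound at each precision level then controls the pooled AP by a sum over positives. The best multipliers follow an orbit of a planar differential equation, and the same orbit describes the worst ranking. The results are as follows.

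- We determine the closed region of pairs of pooled and frequency-weighted mean interpolated AP, over all numbers of classes. This is the best possible conversion of an AP-loss value into a guarantee on that mean, whatever the model or optimizer.
- We obtain the optimal linear bounds for AP without interpolation. For unweighted mAP with arbitrary class frequencies, we give bounds that are tight within a factor of two.
- For linear models on separable data, with zero initialization and a constant learning rate, we determine the worst-case step count of the error-driven update up to an absolute constant. The result covers both the piecewise step function and the interpolation of [1].

## 2 Related Work

**Ranking losses for detection:** The error-driven scheme has been extended to sort positives [2], recast as pair selection [3], and made cheaper by bucketing negatives [4]. We study the original rule.

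**Geometry of precision and recall:** Our first lemma uses the ROC convex hull [9]. The function $g^\circ$ in Appendix A1 is the minimum area under a precision-recall curve found by Boyd et al. [7]. The limiting ratio $2$ in Proposition 1 is the constant in Knopp's harmonic-mean form of Hardy's inequality [10], $\sum_n n/(x_1+\dots+x_n)\le2\sum_n1/x_n$. The full boundary also accounts for precision and recall being at most one.

**Perceptron learning:** Our upper bound on the step count combines Novikoff's argument [11] with the new inequality. Chaudhuri and Tewari [12] bound the cumulative AP-loss of other perceptron-like rules. Normalized batch updates separate data in $1/\gamma^2$ steps [13], [14], and general algorithms based on matrix-vector products are studied in [16], [17]. Our lower bound combines the familiar two-point zigzag with a rare example that is corrected slowly. Crawshaw and Liu [15] use the latter idea for logistic regression. Here the rank in the denominator makes the delay quadratic in the rarity.

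## 3 Method

We define the measures and the update, and then state the results. The proofs of the propositions are in the appendices.

### 3.1 Pooled AP and Mean AP

A *ranking* is a finite set of boxes, each with a class in $\{1,\dots,K\}$, a binary label and a score $s_i$. Let $\mathcal P$ and $\mathcal N$ be the positives and negatives. Class $k$ has $P_k\ge1$ positives, and we write $P=\sum_kP_k$ and $w_k=P_k/P$. The classes are *balanced* if all $P_k$ are equal.

In any list, the *precision* of a positive $i$ is the fraction of positives among the boxes with score at least $s_i$. Its *interpolated precision* is the largest precision of a positive with score at most $s_i$. Averaging over positives gives the plain and the interpolated AP. We mark plain quantities with a circle.

Let $A$ and $A^\circ$ be the APs of the pooled list, so that $A^\circ\le A$. Let $\mathrm{AP}_k$ and $\mathrm{AP}_k^\circ$ be the APs of class $k$ alone. Define

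$$M=\sum_kw_k\mathrm{AP}_k,\qquad M^\circ=\sum_kw_k\mathrm{AP}^\circ_k,\qquad \mathrm{mAP}=\frac1K\sum_k\mathrm{AP}_k .$$

All of these are computed on the same labelled boxes. Localization and non-maximum suppression are not modelled.

### 3.2 Optimization Algorithm

Let the scores be linear, $s_i=\langle\theta,f_i\rangle$. The data have *margin* $\gamma$ if some unit vector $u$ satisfies

$$\|f_i-f_j\|\le1,\qquad\langle u,f_i-f_j\rangle\ge\gamma\qquad(i\in\mathcal P,\ j\in\mathcal N).\tag{1}$$

Let $H_0$ be the Heaviside function, with $H_0(0)=1$. For $\delta>0$, let $H_\delta(x)$ be $\frac12+\frac x{2\delta}$ clipped to $[0,1]$. Starting from $\theta_0=0$, the update of [1] with learning rate $\eta>0$ is

$$\theta_{t+1}=\theta_t+\frac\eta P\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}L_{ij}(f_i-f_j),\qquad L_{ij}=\frac{H_\delta(s_j-s_i)}{1+\sum_{l\ne i}H_\delta(s_l-s_i)}.\tag{2}$$

The interpolated variant visits the positives in increasing order of score. It scales each row $(L_{ij})_j$ down so that its sum equals the smallest original row sum seen so far. As in the analysis of [1], there is no momentum or weight decay.

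### 3.3 Analyses

#### 3.3.1 The Attainable Region

For $0<\psi<\pi$, put

$$b_\psi=e^{-\psi\tan(\psi/2)},\qquad c_\psi=1-\cos\psi,\qquad m_\psi=b_\psi\frac{1+\psi/\sin\psi}{1+\cos\psi},\qquad a_\psi=b_\psi+c_\psi m_\psi,$$

and let $\Gamma(m)=\inf_\psi(b_\psi+c_\psi m)$.

**Proposition 1.**

*(1) Every ranking satisfies $A\le\Gamma(M)$. In particular,*

$$A\le M+e^{-\pi/2},\qquad(1-M)^2\le1-A.\tag{3}$$

*(2) For every $\psi$ and $K$, some ranking of $K$ balanced classes has $M\le m_\psi$ and $A\ge a_\psi-1/K$.*

*(3) Over all $K$, with or without balance, the closure of the set of pairs $(M,A)$ is $\{(m,a):0\le m\le1,\ 0\le a\le\Gamma(m)\}$. Its upper boundary is traced by $(m_\psi,a_\psi)$. Moreover, $\Gamma(m)\sim2m$ as $m\to0$, and $1-\Gamma(m)\sim\frac32(1-m)^2$ as $m\to1$.*

Taking $\psi=\pi/2$ shows that the supremum of $A-M$ is exactly $e^{-\pi/2}$. The lower edge of the region reflects the score shift discussed in [1]: good rankings within classes can be merged badly. The upper edge measures the opposite effect, which makes the training loss optimistic.

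#### 3.3.2 AP without Interpolation

For $0<c<4$, consider the system

$$\dot\lambda=r-\lambda,\qquad\dot r=-\lambda(1-r)/c.\tag{4}$$

Appendix A1 shows that exactly one orbit leaves $(1,1)$ into $r<1$, and that it reaches $r=0$ at a value $\lambda=b^\circ(c)>0$.

**Proposition 2.** *Every ranking satisfies $A^\circ\le A\le b^\circ(c)+cM^\circ$ for $0<c<4$, and $A^\circ\le A\le4M^\circ$. Over balanced rankings with any number of classes,*

$$\sup\,(A^\circ-cM^\circ)=b^\circ(c),\qquad\sup\,A^\circ/M^\circ=4.$$

#### 3.3.3 Unbalanced Classes

Unweighted mAP gives extra weight to rare classes. Order the classes so that $w_1\le\dots\le w_K$, and let $W_j=w_1+\dots+w_j$.

**Proposition 3.** *If $1-A\le W_j^2$, then $1-\mathrm{mAP}\le j/K$. For all $P_1,\dots,P_K$ and all $1\le j\le K$, some ranking has $1-A\le W_j^2$ and $1-\mathrm{mAP}=j/(2K)$.*

#### 3.3.4 Convergence

Write $\kappa=1+2\delta/\eta$. A subscript $t$ refers to the ranking of the current mini-batch under $\theta_t$. A step *makes an error* if some negative scores at least as high as some positive.

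**Proposition 4.** *Run (2) with any $\eta>0$ and $\delta\ge0$, with or without interpolation.*

*(1) On any sequence of mini-batches satisfying (1) with a common $u$,*

$$\sum_t(1-M_t)^2\le4\kappa/\gamma^2.$$

*If each mini-batch has at most $P$ positives, at most $P(2P+1)\kappa/\gamma^2$ steps make an error.*

*(2) Let $0<\gamma\le1/5$, let $p\ge1$ and $1\le k\le K/2$ be integers, and put $\sigma=k/K$. There is a mini-batch in $\mathbb R^3$, independent of $\eta$ and $\delta$, with margin $\gamma$, $K$ classes of $p$ positives each, and $O(Kp/\gamma^2)$ negatives, on which repeated training gives*

$$\mathrm{mAP}_t\le1-\frac\sigma2\qquad\text{for all }t\le\frac{2^{-16}\kappa}{\gamma^2\sigma^2}.$$

For $\gamma\le1/5$ and $\varepsilon\le1/4$, the worst-case time to reach $1-M<\varepsilon$ is therefore $\Theta(\kappa/(\gamma\varepsilon)^2)$. Taking $K=P\ge2$ and $k=p=1$ shows that the worst-case number of erroneous steps is $\Theta(\kappa P^2/\gamma^2)$. With $\delta=0$, this replaces the bound $|B|^4/\gamma^2$ of [1] by its optimal order.

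The lower bound belongs to rule (2), and class-wise terms improve on it.

**Observation 1.** *Let $\delta=0$ and assume (1). Average the interpolated pooled update with the mean of the $K$ interpolated class-wise updates. Then $\sum_t[(1-A_t)+(1-\mathrm{mAP}_t)]\le2/\gamma^2$.*

Indeed, this update places total weight $\frac12[(1-A_t)+(1-\mathrm{mAP}_t)]\le1$ on misordered pairs, so the proof of (11) below applies unchanged. Both losses fall below $\varepsilon$ in $O(1/(\gamma^2\varepsilon))$ steps.

## 4 Examples

Table 1 lists points of the boundary in Proposition 1.

**Table 1.** Pooled interpolated AP and the smallest compatible weighted mean AP, rounded to three places.

| $\psi$ | $2\pi/3$ | $7\pi/12$ | $\pi/2$ | $\pi/3$ | $\pi/4$ |
|---|---|---|---|---|---|
| Pooled AP $a_\psi$ | 0.299 | 0.543 | 0.742 | 0.949 | 0.984 |
| Mean AP $m_\psi$ | 0.182 | 0.359 | 0.534 | 0.805 | 0.893 |

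**Number of classes:** With 80 balanced classes, the worst value of $A-\mathrm{mAP}$ lies between $0.195$ and $0.208$. With 20, it lies between $0.157$ and $0.208$.

**Long tails:** Suppose the rarest fifth of the classes holds one percent of the positives. By Proposition 3, a pooled loss of at most $10^{-4}$ guarantees an mAP of at least $0.8$, and is compatible with an mAP of $0.9$.

These are worst cases, and we make no claim about the gap on a particular benchmark.

## 5 Conclusion

We have found the sharp relation between the pooled AP-loss and the frequency-weighted mean of interpolated AP, as the number of classes ranges freely. Near a perfect ranking, the loss in the mean can be of the order of the square root of the pooled loss. The error-driven update incurs this square root even for a linear model on separable data. For a fixed number $K$ of balanced classes, the upper boundary is determined here only up to $1/K$, and its exact form remains open.

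## A1. Proof of the Upper Bounds

### A1.1. Preliminary

For $0<\rho\le1$, let $g(\rho)=\rho$ and $g^\circ(\rho)=1+\frac{1-\rho}{\rho}\ln(1-\rho)$, with $g^\circ(1)=1$. Writing $\rho=1/(1+\nu)$, we have

$$g(\rho)=\frac1{1+\nu},\qquad g^\circ(\rho)=\int_0^1\frac{z}{z+\nu}\,dz.\tag{5}$$

Both are convex in $\nu\ge0$.

**Lemma 1.** *For every ranking there are numbers $\rho_i\in(0,1]$, $i\in\mathcal P$, such that:*

*(a) for every $s$, the number of boxes with score at least $s$ is at least $\sum_{i\in\mathcal P:\,s_i\ge s}1/\rho_i$;*

*(b) $\sum_ig(\rho_i)\le PM$ and $\sum_ig^\circ(\rho_i)\le PM^\circ$.*

*Proof.* Both statements add over classes, so consider one class. Number its positives $1,\dots,p$ by nonincreasing score. Let $n_i$ count its negatives with score at least $s_i$, and put $n_0=0$. The class precision of $i$ is at least $i/(i+n_i)$, also when there are ties.

Let $\hat n$ be the greatest convex minorant of $i\mapsto n_i$ on $\{0,\dots,p\}$. Its slopes $\nu_i=\hat n_i-\hat n_{i-1}$ are nonnegative and nondecreasing. Set $\rho_i=1/(1+\nu_i)$. Then $\sum_{l\le i}1/\rho_l=i+\hat n_i\le i+n_i$, which proves (a).

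For (b), take a maximal interval $(l,v]$ on which the slope is a constant $\nu$. At its right end, $n_v=\hat n_v\le\nu v$. Each $i\in(l,v]$ therefore has interpolated precision at least $v/(v+n_v)\ge1/(1+\nu)$. Its plain precision is at least

$$\frac{i}{i+\nu v}\ge\frac{z_i}{z_i+\nu},\qquad\text{where }z_i=\frac{i-l}{v-l}\le\frac iv.$$

The function $z/(z+\nu)$ is nondecreasing, so these terms sum to at least $(v-l)\int_0^1z/(z+\nu)\,dz$. Summing over the intervals proves (b). ∎

**Lemma 2.** *Let $q$ be measurable on $(0,1)$ with $0\le q(\lambda)<\lambda$. Then $A\le\frac1P\sum_ih(\rho_i)$, where*

$$h(\rho)=\int_0^1\frac{\lambda}{\lambda-q(\lambda)}\Big(1-\frac{q(\lambda)}{\rho}\Big)_+d\lambda.\tag{6}$$

*Proof.* Let $S_\lambda$ be the set of positives with pooled interpolated precision at least $\lambda$. Then $PA=\int_0^1|S_\lambda|\,d\lambda$.

If $S_\lambda$ is nonempty, let $s$ be the lowest score of a positive with plain pooled precision at least $\lambda$. Then $S_\lambda=\{i\in\mathcal P:s_i\ge s\}$, and at most $|S_\lambda|/\lambda$ boxes have score at least $s$. Lemma 1(a) gives $\sum_{i\in S_\lambda}1/\rho_i\le|S_\lambda|/\lambda$. Hence, with $q=q(\lambda)$,

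$$|S_\lambda|\le\frac{\lambda}{\lambda-q}\sum_{i\in S_\lambda}\Big(1-\frac q{\rho_i}\Big)\le\frac{\lambda}{\lambda-q}\sum_{i\in\mathcal P}\Big(1-\frac q{\rho_i}\Big)_+.$$

Integrate over $\lambda$. ∎

### A1.2. Choice of the Multipliers

We treat both kinds of AP together. Let $G(\rho)$ be $\rho g(\rho)$ or $\rho g^\circ(\rho)$. Then $G(0)=G'(0)=0$, and $G''(\rho)$ equals $2$ or $1/(1-\rho)$, respectively. For $c>0$, consider

$$\dot\lambda=r-\lambda,\qquad\dot r=-\frac{\lambda}{c\,G''(r)}.\tag{7}$$

Call an orbit on $(\tau_0,\tau_1)$ *admissible* if it runs from $(\lambda,r)=(1,1)$ to $(b,0)$, with $b>0$ and $\tau_1$ finite, and satisfies $0<r<\lambda<1$ in between. Both coordinates then decrease strictly.

Given such an orbit, define $q(\lambda(\tau))=r(\tau)$ on $(b,1)$ and $q=0$ on $(0,b]$. Along the orbit, $-d\lambda=(\lambda-r)\,d\tau$ and $\lambda\,d\tau=-cG''(r)\,dr$. Thus (6) gives

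$$\rho h(\rho)=b\rho+\int_{\tau_0}^{\tau_1}\lambda\,(\rho-r)_+\,d\tau=b\rho+c\int_0^\rho(\rho-r)G''(r)\,dr=b\rho+cG(\rho).\tag{8}$$

Lemmas 1 and 2 now yield $A\le b+cM$ in the interpolated case and $A\le b+cM^\circ$ in the plain case. It remains to find admissible orbits.

### A1.3. Interpolated AP

Here (7) is linear. For $c=c_\psi$ and $\omega=\frac12\cot(\psi/2)$, the solution starting at $(1,1)$ at time $0$ is

$$\lambda=e^{-\tau/2}\frac{\cos(\omega\tau-\psi/2)}{\cos(\psi/2)},\qquad r=e^{-\tau/2}\frac{\sin(\psi-\omega\tau)}{\sin\psi}.\tag{9}$$

It satisfies $\lambda-r=e^{-\tau/2}\sin(\omega\tau)/\sin\psi$. It is therefore admissible, with $\tau_1=\psi/\omega$ and $b=e^{-\tau_1/2}=b_\psi$. This proves $A\le\Gamma(M)$. The choice $\psi=\pi/2$ gives the first inequality in (3).

For the second, the function $z\tan z+2\ln\cos z$ vanishes at $0$ and has derivative $(z-\sin z\cos z)/\cos^2z\ge0$ on $[0,\pi/2)$. Taking $z=\psi/2$ gives $b_\psi\le\cos^4(\psi/2)=(1-c_\psi/2)^2$. We always have $M>0$, and the case $M=1$ is trivial. Otherwise choose $c_\psi=2(1-M)$ to get $A\le M^2+2M(1-M)=1-(1-M)^2$. This proves Proposition 1(1).

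### A1.4. Plain AP

Now (7) is (4). The point $(1,1)$ is a saddle with eigenvalues $-1$ and $1/c$, and with unstable direction $(c/(1+c),1)$. By the unstable manifold theorem, exactly one orbit leaves it into $r<1$, and initially $r<\lambda<1$.

At a point with $0<\lambda=r<1$, the derivative of $\lambda-r$ is positive. So $r<\lambda$ persists, and both coordinates decrease, as long as $r>0$.

Suppose $c<4$ and $r$ stays positive forever. Then $\dot r\le-r(1-r)/c$ forces $r\to0$. The ratio $z=r/\lambda\in(0,1)$ satisfies

$$\dot z=z(1-z)-\frac{1-r}c\le\frac14-\frac{1-r}c.$$

The right side tends to a negative constant, which is impossible. Hence $r$ reaches $0$ at a finite time. At that time $\lambda>0$, because $\dot\lambda\ge-\lambda$. The orbit is admissible, and $A\le b^\circ(c)+cM^\circ$.

Finally, $q(\lambda)=\lambda/2$ gives $h(\rho)=\int_0^1(2-\lambda/\rho)_+\,d\lambda\le2\rho$. Since $G''\ge1$, we have $g^\circ(\rho)\ge\rho/2$. Therefore $A\le4M^\circ$.

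## A2. Rankings that Approach the Bounds

### A2.1. A Continuous Profile

Take an admissible orbit from A1.3 or A1.4, and let $\tilde g$ be the corresponding function $g$ or $g^\circ$. In the interpolated case, extend the orbit to $\tau<0$ by $\lambda=r=1$. Put

$$x=e^{\tau-\tau_1}/b,\qquad y=\lambda x\qquad(\tau\le\tau_1).$$

Then $\dot x=x$ and $\dot y=rx$, so $y$ increases from $0$ to $1$. Regard $x,\lambda,r$ as functions $X,\bar\lambda,\bar r$ of $y$. They satisfy

$$X(y)=\int_0^y\frac{dv}{\bar r(v)}=\frac y{\bar\lambda(y)}.\tag{10}$$

Define $a^*=\int_0^1\bar\lambda\,dy$ and $m^*=\int_0^1\tilde g(\bar r)\,dy$. We claim that $a^*=b+cm^*$.

For $\lambda\in(b,1)$, let $y_\lambda$ solve $\bar\lambda(y_\lambda)=\lambda$, and write $q=q(\lambda)$. Then $\bar r(y)>q$ exactly when $y<y_\lambda$. By (10),

$$\int_0^1\frac\lambda{\lambda-q}\Big(1-\frac q{\bar r(y)}\Big)_+dy=\frac\lambda{\lambda-q}\Big(y_\lambda-\frac{q\,y_\lambda}\lambda\Big)=y_\lambda .$$

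For $\lambda\le b$ the integral equals $1$. In both cases it is the measure of $\{y:\bar\lambda(y)\ge\lambda\}$. Integrating over $\lambda$ and using (8) gives $a^*=\int_0^1h(\bar r)\,dy=b+cm^*$.

In the interpolated case $x=be^\tau$, so (9) gives

$$m^*=\int_{-\infty}^{\tau_1}r^2x\,d\tau=b\Big(1+\frac{\psi-\sin\psi\cos\psi}{2\omega\sin^2\psi}\Big)=m_\psi ,$$

where we used $2\omega\sin\psi=1+\cos\psi$. Thus $a^*=a_\psi$, and $0<m_\psi<1$.

### A2.2. Finite Rankings

Fix $K$, and define

$$\nu_k=K\int_{(k-1)/K}^{k/K}\Big(\frac1{\bar r(y)}-1\Big)dy .$$

These numbers are finite because $X(1)=1/b$. Let class $k$ consist of $\lceil\nu_kp\rceil$ negatives followed by $p$ positives. List the classes in order, with distinct scores, and let $p\to\infty$.

The AP of class $k$ tends to $\tilde g(1/(1+\nu_k))$, and in the interpolated case it never exceeds this value. By (5) and Jensen's inequality, the mean of these values is at most $m^*$.

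By (10), the pooled precision at the end of class $k$ tends to $\bar\lambda(k/K)$. Since $\bar\lambda$ is nonincreasing from $1$ to $b$,

$$\liminf_pA\ge\frac1K\sum_k\bar\lambda(k/K)\ge a^*-\frac{1-b}K.$$

As $b>0$, a large $p$ proves Proposition 1(2).

For the positive at fraction $z$ of class $k$, the plain pooled precision is at least $(k-1+z)/k$ times the precision at the end of that class. Hence

$$\liminf_pA^\circ\ge\frac1K\sum_k\Big(1-\frac1{2k}\Big)\bar\lambda(k/K)\ge a^*-\frac{3+\ln K}{2K}.$$

Letting $K\to\infty$ in the plain case gives $\sup(A^\circ-cM^\circ)=b^\circ(c)$. This is positive for every $c<4$, so $\sup A^\circ/M^\circ=4$. Proposition 2 follows.

### A2.3. The Whole Region

The rankings of Proposition 1(2) satisfy $a_\psi-1/K\le A\le b_\psi+c_\psi M$ and $M\le m_\psi$. Hence $(M,A)\to(m_\psi,a_\psi)$ as $K\to\infty$. The region under $\Gamma$ is closed, so $\Gamma(m_\psi)=a_\psi$.

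Now insert negatives of class $1$, one at a time, directly after its last positive. No class AP changes. Each insertion lowers $A$ by at most $1/p$, and eventually $A\le2/K$. Taking $K$ and $p$ large approximates every point $(m_\psi,a)$ with $0\le a\le a_\psi$.

The function $m_\psi$ is continuous, and $a_\psi=b_\psi(2+\psi\tan(\psi/2))/(1+\cos\psi)$. As $\psi\to0$, Taylor expansion gives

$$m_\psi=1-\frac{\psi^2}6+O(\psi^4),\qquad a_\psi=1-\frac{\psi^4}{24}+O(\psi^6).$$

As $\psi\to\pi$, we have $m_\psi\to0$ and

$$\frac{a_\psi}{m_\psi}=\frac{2\sin\psi+\psi(1-\cos\psi)}{\sin\psi+\psi}\to2 .$$

So $m_\psi$ takes every value in $(0,1)$, and it approaches $1$ or $0$ only at the respective end of $(0,\pi)$. The region and both asymptotic formulas in Proposition 1(3) follow.

### A2.4. Unbalanced Classes

Let $e_k=1-\mathrm{AP}_k\in[0,1]$. If $1-A\le W_j^2$, then (3) gives $\sum_kw_ke_k\le W_j$. Therefore

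$$w_j\sum_{k>j}e_k\le\sum_{k>j}w_ke_k\le\sum_{k\le j}w_k(1-e_k)\le w_j\sum_{k\le j}(1-e_k),$$

which gives $\sum_ke_k\le j$.

For the example, first list the positives of the classes $k>j$. Next list $P_k$ negatives for each class $k\le j$, and last the positives of those classes. Each class $k\le j$ has AP $1/2$, and the others have AP $1$. The last $W_jP$ positives have pooled interpolated precision $1/(1+W_j)$, so $1-A=W_j^2/(1+W_j)$. This proves Proposition 3.

## A3. Number of Steps

### A3.1. Upper Bound

Let $\ell_t=\frac1P\sum_{i,j}L_{ij}\le1$ be the total weight used at step $t$. If $L_{ij}>0$, then $\langle\theta_t,f_i-f_j\rangle\le\delta$. By (1),

$$\langle u,\theta_{t+1}-\theta_t\rangle\ge\eta\gamma\ell_t,\qquad\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2\eta\delta\ell_t+\eta^2\ell_t^2\le\eta^2\kappa\ell_t.$$

Sum over any finite horizon and use $\langle u,\theta\rangle\le\|\theta\|$, as in [11]. This gives

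$$\sum_t\ell_t\le\kappa/\gamma^2.\tag{11}$$

Fix a step. Let $n_i$ count the negatives of all classes with score at least $s_i$. Each contributes at least $1/2$ to $\sum_{j\in\mathcal N}H_\delta(s_j-s_i)$, while the rest of the denominator in (2) is at most $P$. So row $i$ has sum at least $n_i/(2P+n_i)$. Interpolation preserves this bound, because lower positives have at least as many negatives above them. Thus

$$\ell_t\ge\frac1P\sum_{i\in\mathcal P}\frac{n_i}{2P+n_i}.\tag{12}$$

An erroneous step therefore has $\ell_t\ge1/(P(2P+1))$, and (11) bounds the number of such steps.

Next form an auxiliary ranking by adding a new class of $P$ positives above all boxes. Its weighted mean AP is $(1+M_t)/2$. Its pooled loss is at most $\frac1{2P}\sum_in_i/(P+n_i)$, which is at most $\ell_t$ by (12). Inequality (3) gives $(1-M_t)^2\le4\ell_t$. Together with (11), this proves Proposition 4(1).

### A3.2. The Slow Mini-batch

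Let $P=Kp$, $\alpha=2\gamma$ and $n=\lceil16P/\gamma^2\rceil$. Use the following boxes.

| Boxes | Number | Feature |
|---|---|---|
| Easy positives | $(1-\sigma)P$ | $(\alpha,\,0,\,0)$ |
| Hard positives | $\sigma P$ | $(-\alpha/2,\,0,\,\alpha/2)$ |
| Hard negatives | $\sigma P$ | $(\alpha/2,\,0,\,-\alpha/2)$ |
| Background negatives, group 1 | $n$ | $(-\alpha,\,-1/2,\,0)$ |
| Background negatives, group 2 | $n$ | $(-\alpha,\,1/4,\,0)$ |

Each of $k$ hard classes gets $p$ hard positives and $p$ hard negatives. Each other class gets $p$ easy positives, and these classes share the background arbitrarily.

With $u=(1,0,3)/\sqrt{10}$, every positive-negative difference has inner product $2\alpha/\sqrt{10}>\gamma$ with $u$. Its squared norm is at most $4\alpha^2+1/4<1$. So (1) holds.

Accumulate the weights $L_{ij}/P$ over the steps before $t$. Let $U_t$ be the total on easy-background pairs, $V_t$ the total on hard-hard pairs, and $C_t$ the total on all other pairs. Then $U_t+V_t+C_t\le t$, and the first and third coordinates of $\theta_t$ are

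$$\eta\alpha(2U_t-V_t+C_t/2)\qquad\text{and}\qquad\eta\alpha(V_t+C_t/2).$$

Let $z_t$ be one quarter of the second coordinate. The scores are:

- $S_t=\eta\alpha^2(2U_t-V_t+C_t/2)$ for the easy positives;
- $\eta\alpha^2(V_t-U_t)$ for the hard positives, and its negative for the hard negatives;
- $-S_t-2z_t$ and $-S_t+z_t$ for the two background groups.

If $V_t\le U_t$, every hard class has AP $1/2$, so $\mathrm{mAP}_t\le1-\sigma/2$. We show by induction that $V_t\le U_t$ for the required time.

### A3.3. Lower Bound

**Slow growth of $V$.** Suppose $V_t\le U_t$. Then $S_t\ge0$, so the hard positives are the lowest positives. Their denominators in (2) are at least $1+(P-1)/2\ge P/2$. Since interpolation only lowers weights,

$$V_{t+1}-V_t\le\frac{(\sigma P)^2}{P\cdot P/2}=2\sigma^2.\tag{13}$$

**Initial growth of $U$.** Call a step *busy* if every box of some background group has $H_\delta(s_j-s_i)\ge1/4$ against every positive.

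In a busy step, the background contributes at least $n/4$ to each denominator, and everything else contributes at most $2P$. Each row then gives the background a weight of at least $1-8P/n\ge1-\gamma^2/2$. Interpolation multiplies a row by at least this same number, so the background weight remains at least $1-\gamma^2$. Hence a busy step satisfies

$$U_{t+1}-U_t\ge(1-\sigma)(1-\gamma^2)\ge\tfrac14,\qquad V_{t+1}-V_t\le\sigma\gamma^2<\tfrac14.\tag{14}$$

Put $D=\max\{\delta,\eta/128\}$ and $T_0=D/(32\eta\gamma^2)$. We claim that every step $t\le T_0$ is busy.

Step $0$ is busy because all scores tie. Let $1\le t\le T_0$, and assume the earlier steps were busy. Then $V_t\le U_t$ by (14), and every positive has a score of absolute value at most $2\eta\alpha^2t\le D/4$. So the difference between a background score and a positive score is within $D/2$ of $-2z_t$ for group 1, and within $D/2$ of $z_t$ for group 2. There are two cases.

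*Case $\delta\ge\eta/128$.* Here $D=\delta$. One of $-2z_t$ and $z_t$ is nonnegative, and $H_\delta(-\delta/2)=1/4$. So step $t$ is busy.

*Case $\delta<\eta/128$.* We add to the induction the statement that, in each step from $1$ on, one group has $H_\delta=1$ and the other has $H_\delta=0$ against all positives.

If a step puts total weights $\mu_1,\mu_2$ on the two groups, it changes $16z/\eta$ by $2\mu_1-\mu_2$. At step $0$ we have $\mu_1=\mu_2\in[(1-\gamma^2)/2,\,1/2]$. At steps $1,\dots,t-1$, one weight is $0$ and the other lies in $[1-\gamma^2,1]$. Therefore $16z_t/\eta$ is within $2\gamma^2t\le1/4$ of $\mathbb Z+\frac12$.

It follows that $|z_t|\ge\eta/64=2D$. Since $-2z_t$ and $z_t$ have opposite signs, one group lies at least $3D/2>\delta$ above all positives, and the other lies at least as far below them. This proves the added statement and the claim.

**Conclusion.** By (14), $V_t\le U_t$ for $t\le\lfloor T_0\rfloor+1$, and $U_t\ge T_0/4$ from that time on. For later $t\le T_0/(8\sigma^2)$, induction with (13) gives $V_t\le2\sigma^2t\le T_0/4\le U_t$.

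Finally, $\eta\kappa=\eta+2\delta\le130D$, so

$$\frac{T_0}{8\sigma^2}=\frac{D}{256\,\eta\gamma^2\sigma^2}\ge\frac{2^{-16}\kappa}{\gamma^2\sigma^2}.$$

This proves Proposition 4(2). ∎
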